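# Inference in Spline Regression with a Cross-Validated Number of Knots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression splines are commonly fitted with evenly spaced knots whose number is chosen by cross-validation. This paper finds the limiting distribution of the resulting estimator and of its *t*-statistic. The spline spaces are not nested, and one more knot changes the estimate by the order of its standard error, so consistency of the selected number does not settle the question. We show that the selected number is close in total variation to a discrete Gaussian variable with standard deviation of order $K_*^{3/4}(\log n)^{-1/4}$, where $K_*$ is the optimal number. The *t*-statistic converges to a standard normal variable plus an independent random shift. The law of the shift depends on whether the evaluation point is rational and, if so, on its denominator. Selection does not distort the sampling error. Hence, after undersmoothing or bias correction, conventional intervals and bands have exact asymptotic coverage with no adjustment for the search.

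*Keywords:* Cross-validation, Regression splines, Specification search, Post-selection inference, Equidistribution.

*JEL classification:* C12, C14.

## 1 Introduction

Let $\{y_i,x_i\}_{i=1}^n$ be an i.i.d. sample from the model
$$y_i=g_0(x_i)+\varepsilon_i,\qquad E(\varepsilon_i\mid x_i)=0,\tag{1.1}$$
with $x_i\in[0,1]$. A routine way to estimate $g_0$ is to divide $[0,1]$ into $K$ equal cells, fit a spline of order $m$ by least squares, and choose $K$ by leave-one-out cross-validation. Standard errors are then computed as if the selected value $\hat K$ had been fixed in advance.

Kang (2021) raises two objections to this practice. The *t*-statistic at a data-dependent $K$ need not be asymptotically normal even when the bias is negligible, and cross-validation does not make the bias negligible. He meets the first objection with a critical value that is valid for all candidates simultaneously, and the second with an undersmoothing condition. His simulations use evenly spaced knots and the choices $\hat K$ and $\hat K+2$. They suggest a basic question: what is the limiting distribution of the *t*-statistic $\hat T(\hat K,x)$?

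For kernel estimators the answer is routine. The ratio of the selected bandwidth to a deterministic one tends to one, and stochastic equicontinuity does the rest. That argument fails here. Passing from $K$ to $K+1$ moves every interior knot, and the relative position of $x$ in its cell jumps from $Kx$ to $Kx+x$ modulo one. We therefore need the law of $\hat K$ integer by integer, together with its dependence on the noise near $x$.

Our first result is a local limit theorem for $\hat K$. It implies that
$$\frac{\hat K-K_*}{s_n}\xrightarrow{d}N(0,1),\qquad s_n\asymp K_*^{3/4}(\log n)^{-1/4},\tag{1.2}$$
where $K_*\asymp n^{1/(2m+1)}$ minimizes the asymptotic integrated mean squared error. Our second result answers the question. For each $x\in(0,1)$,
$$\hat T(\hat K,x)\xrightarrow{d}Z-\mu(x)\frac{\beta(U_x)}{\omega(U_x)^{1/2}},\tag{1.3}$$
where $\mu,\beta,\omega$ are explicit functions and $Z\sim N(0,1)$ is independent of $U_x$. The variable $U_x$ is uniform on $[0,1)$ if $x$ is irrational. It is uniform on $\{0,1/q,\dots,(q-1)/q\}$ if $x$ has denominator $q$ in lowest terms.

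The second term in (1.3) is the bias, which cross-validation has made random. Our third result is that, once the bias is removed, critical values computed for a single $K$ are asymptotically exact, for bands as well as for intervals. This covers the higher-order bias correction of Cattaneo, Farrell, and Feng (2020). Kang (2021, Section 8) lists the behavior of such corrections under cross-validation as an open problem.

For deterministic $K$, the bias and variance of regression splines are known from Barrow and Smith (1978), Agarwal and Studden (1980), and Zhou, Shen, and Wolfe (1998). Inference is developed by Belloni, Chernozhukov, Chetverikov, and Kato (2015) and Cattaneo, Farrell, and Feng (2020). Li (1987) and Andrews (1991) prove first-order optimality of cross-validation, which gives no limit law. Armstrong and Kolesár (2018), Kang (2021), and Chen, Christensen, and Kankanala (2025) allow data-dependent tuning by taking a supremum over candidates.

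The closest results on the selector itself concern other estimators. Härdle, Hall, and Marron (1988) obtain a normal limit for the cross-validated bandwidth, and Li and Li (2010) treat kernel inference with data-dependent bandwidths. Maillard (2021) studies the local behavior of cross-validation for nested trigonometric density estimators. The noisiness of the cross-validation curve of a histogram is a familiar observation (Scott and Terrell 1987). To our knowledge, no limit law was available for the cross-validated number of knots or for the corresponding estimator.

Our proof that selection is harmless borrows an idea from differential privacy: a randomized selection that depends little on each part of the data distorts inference little (McSherry and Talwar 2007; Dwork et al. 2015; Zrnic and Jordan 2023). Here the randomization is only a proof device, because ordinary cross-validation coincides with such a rule with probability tending to one.

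Section 2 gives the setup. Sections 3 and 4 treat intervals and bands. Section 5 considers averaging over neighboring values of $K$, and Section 6 concludes. Appendix A contains the proofs.

### 1.1 Notation

The norm and inner product of $L^2(\mathbb R)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For a random variable, $\|X\|_\ell=(E|X|^\ell)^{1/\ell}$. The standard normal distribution function is $\Phi$. Positive constants $c,C$ may change from line to line and may depend on the data distribution, but not on $n$ or $K$. We write $a\asymp b$ if $cb\le a\le Cb$.

## 2 Setup

Fix an integer $m\ge2$. Let $\mathcal S_K$ consist of the functions on $[0,1]$ that are polynomials of degree less than $m$ on each of $K$ equal cells and have $m-2$ continuous derivatives. Let $N_m$ be the cardinal B-spline supported on $[0,m]$. The functions $\sqrt K N_m(Kx-j)$, $-m<j<K$, form a basis of $\mathcal S_K$, which we collect in a vector $P(K,x)$.

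Put $P_{Ki}=P(K,x_i)$ and $\hat Q_K=n^{-1}\sum_iP_{Ki}P_{Ki}'$. The least squares estimator is
$$\hat g(K,x)=\frac1n\sum_{i}\hat H_K(x,x_i)y_i,\qquad \hat H_K(x,z)=P(K,x)'\hat Q_K^{-1}P(K,z).$$
With residuals $\hat\varepsilon_{Ki}=y_i-\hat g(K,x_i)$, the heteroskedasticity-robust covariance estimator is
$$\hat V(K,L;x,z)=\frac1n\sum_i\hat H_K(x,x_i)\hat H_L(z,x_i)\hat\varepsilon_{Ki}\hat\varepsilon_{Li},$$
and $\hat V(K,x)=\hat V(K,K;x,x)$.

Let $g(K,\cdot)$ be the population least squares projection of $g_0$ on $\mathcal S_K$. Define
$$\hat T(K,x)=\frac{\sqrt n\,(\hat g(K,x)-g_0(x))}{\hat V(K,x)^{1/2}},\qquad \hat T^\circ(K,x)=\frac{\sqrt n\,(\hat g(K,x)-g(K,x))}{\hat V(K,x)^{1/2}}.$$
The selected value $\hat K$ is the smallest minimizer over a set $\mathcal K_n$ of
$$CV(K)=\frac1n\sum_i\left(\frac{\hat\varepsilon_{Ki}}{1-\hat H_K(x_i,x_i)/n}\right)^2,$$
with $CV(K)=\infty$ if this expression is undefined.

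**Assumption 2.1** (Regularity conditions).

(i) The distribution $F$ of $x_i$ has a density $f$. Both $f$ and $\sigma^2(x)=E(\varepsilon_i^2\mid x_i=x)$ are Lipschitz and bounded away from zero on $[0,1]$.

(ii) $\sup_xE(|\varepsilon_i|^\ell\mid x_i=x)<\infty$ for every $\ell$.

(iii) The derivative $g_0^{(m)}$ is Lipschitz and is not identically zero.

Let $B_m$ be the Bernoulli polynomial, and put $b_m=(\int_0^1B_m^2)^{1/2}/m!$. Let $\beta$ be the 1-periodic function equal to $B_m/(m!\,b_m)$ on $[0,1]$. It is Lipschitz, with mean zero and mean square one. Define
$$S=\int_0^1\sigma^2(x)\,dx,\qquad G=\int(g_0^{(m)})^2dF,\qquad K_*=\Big(\frac{2m\,b_m^2G\,n}{S}\Big)^{1/(2m+1)}.$$

**Assumption 2.2** (Candidate set). $\mathcal K_n$ consists of all positive integers in $[\underline K,\overline K]$, where $\limsup\underline K/K_*<1<\liminf\overline K/K_*$ and $\overline K\le n^{1-\delta}$ for some $\delta>0$.

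Let $\kappa(a,b)$ be the kernel of the orthogonal projection of $L^2(\mathbb R)$ onto the closed span of $N_m(\cdot-j)$, $j\in\mathbb Z$. Set
$$\varphi_a(t)=\kappa(a,a+t),\qquad\omega(a)=\|\varphi_a\|^2=\kappa(a,a),\qquad\gamma_m=\Big\|\int_0^1\varphi_a\,da\Big\|^2.$$
Both $\varphi_a$ and $\omega(a)$ have period one in $a$. Also $\int\varphi_a(t)dt=1$ and $\int_0^1\omega=1$. The function $\omega$ describes how the variance depends on position within a cell. For linear splines, $\omega(a)=\sqrt3-6(\sqrt3-1)a(1-a)$ on $[0,1]$.

**Remark 2.1** (One more knot matters). The spline $\varphi_a$ has knots in $\mathbb Z-a$. If $a-b\notin\mathbb Z$, then $\varphi_a$ and $\varphi_b$ are not proportional, since otherwise $\varphi_a$ would be a nonzero square-integrable polynomial.

Fix $x\in(0,1)$, and take $K_*\le K\le n^{1-\delta}$ with $Kx\to a$ modulo one. By Lemmas 1 and 2 in the Appendix, $\hat T^\circ(K,x)$ and $\hat T^\circ(K+1,x)$ are asymptotically jointly normal with correlation
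$$\frac{\langle\varphi_a,\varphi_{a+x}\rangle}{\|\varphi_a\|\,\|\varphi_{a+x}\|}\in(-1,1).$$
Reporting the one with the larger absolute value therefore distorts size, although the ratio of the two candidates tends to one.

## 3 Pointwise Inference

We begin with the selector. Define $\tau>0$ and $s_n>0$ by
$$\tau^2=2(1-\gamma_m)\int_0^1\sigma^4dx+\frac{2S}{mG}\int(g_0^{(m)})^2\sigma^2dF,\qquad s_n^2=\frac{\tau K_*^{3/2}}{(2m+1)S\,(\tfrac32\log K_*)^{1/2}}.$$
Let $\pi_n$ be the probability distribution on $\mathbb Z$ with
$$\pi_n(K)\propto\exp\{-(K-K_*)^2/(2s_n^2)\}.$$

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2,*
$$\sum_K\big|P(\hat K=K)-\pi_n(K)\big|\to0.$$

For linear splines, the relative error of $\hat K$ is thus of order $n^{-1/20}(\log n)^{-1/4}$. The corresponding order for a second-order kernel is $n^{-1/10}$.

The difference comes from the roughness of the criterion. Near $K_*$, the function $nCV(K)$ is a parabola with curvature of order $1/K_*$, plus noise of order $K_*^{1/2}$. Part of this noise decorrelates over a bounded number of steps in $K$, and $\hat K$ sits at an extreme value of that part.

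**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold. Fix $x\in(0,1)$ and an integer $k\ge0$. Let $Z$ and $U_x$ be as in (1.3), and put*
$$\mu(x)=g_0^{(m)}(x)\Big(\frac{Sf(x)}{2mG\sigma^2(x)}\Big)^{1/2}.$$
*Then, jointly,*
$$\hat T(\hat K+k,x)\xrightarrow{d}Z-\mu(x)\frac{\beta(U_x)}{\omega(U_x)^{1/2}},\tag{3.1}$$
$$\sqrt{\frac n{K_*}}\,\big(\hat g(\hat K+k,x)-g_0(x)\big)\xrightarrow{d}\frac{\sigma(x)}{f(x)^{1/2}}\big\{\omega(U_x)^{1/2}Z-\mu(x)\beta(U_x)\big\}.\tag{3.2}$$

The limit in (3.1) is not normal when the bounded shift is nondegenerate. This is the case at every irrational $x$ with $g_0^{(m)}(x)\neq0$. The limits do not depend on $k$, so adding a fixed number of knots has no effect on asymptotic coverage.

**Remark 3.1** (Zero mean bias at the optimal rate). We have $E\beta(U_x)=0$ for irrational $x$. If $x$ has denominator $q$, the multiplication formula for Bernoulli polynomials gives $E\beta(U_x)=q^{-m}\beta(0)$, which vanishes for odd $m$. In particular, for quadratic splines the limit in (3.2) has mean zero at every interior point, with no undersmoothing.

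**Remark 3.2** (Coverage). A centered random shift still lowers coverage. Take linear splines, a uniform design, constant $\sigma^2$, and $g_0(x)=x^2$, so that $\mu\equiv1/2$. By (3.1), the conventional 95% interval has limiting coverage of about $0.88$ at $x=1/2$, $0.91$ at $x=1/3$, and $0.92$ at every irrational $x$.

To remove the shift, one can refit the model after cross-validation. A *refit* uses splines of a fixed order $m'\ge m$ on $\tilde K=\lceil\lambda_n\hat K\rceil$ cells, where $\lambda_n\ge1$ is deterministic and $\lambda_nK_*\le n^{1-\delta}$. Taking $\lambda_n\to\infty$ is undersmoothing. Taking $m'>m$ and $\lambda_n=1$ is bias correction by a higher-order basis. In statements about a refit, $\hat K$ is computed with order $m$ and all other quantities with order $m'$.

**Theorem 3.3.** *Under Assumptions 2.1 and 2.2, every refit satisfies $\hat T^\circ(\tilde K,x)\xrightarrow{d}N(0,1)$ for each $x\in[0,1]$. If $m'>m$ or $\lambda_n\to\infty$, then*
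$$P\Big(g_0(x)\in\Big[\hat g(\tilde K,x)\pm z_{1-\alpha/2}\sqrt{\hat V(\tilde K,x)/n}\Big]\Big)\to1-\alpha.$$

Thus these rules need no enlarged critical value. By Remark 2.1, an adjustment is still needed by a researcher who picks $K$ after inspecting the estimates at $x$.

## 4 Uniform Inference

A band depends on the noise over the whole support, as does $\hat K$. Even so, the search can be ignored.

Let $e_1,\dots,e_n$ be independent standard normal variables, independent of the data. For a single $K$, let $\hat c_{1-\alpha}(K)$ be the conditional $1-\alpha$ quantile, given the data, of
$$\sup_{x\in[0,1]}\frac{\big|n^{-1/2}\sum_ie_i\hat H_K(x,x_i)\hat\varepsilon_{Ki}\big|}{\hat V(K,x)^{1/2}}.\tag{4.1}$$

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, every refit satisfies*
$$P\Big(\sup_{x\in[0,1]}|\hat T^\circ(\tilde K,x)|\le\hat c_{1-\alpha}(\tilde K)\Big)\to1-\alpha.$$
*If $m'>m$ or $\lambda_n^{2m+1}/\log n\to\infty$, then*
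$$P\Big(g_0(x)\in\Big[\hat g(\tilde K,x)\pm\hat c_{1-\alpha}(\tilde K)\sqrt{\hat V(\tilde K,x)/n}\Big]\text{ for all }x\in[0,1]\Big)\to1-\alpha.$$

For example, one may cross-validate a quadratic spline, fit a cubic spline on the selected knots, and report the usual band for that fit. The band is asymptotically exact, although the same sample is used twice and no value of $K$ is selected with probability bounded away from zero.

## 5 Extension: Averaging over the Number of Knots

Remark 3.1 suggests removing the shift by averaging fits that the search has already produced. The idea resembles the averaged shifted histogram of Scott (1985), with changes in $K$ taking the place of shifts of the grid. For integers $p=p_n\to\infty$ with $p=o(K_*)$, let
$$\bar g(x)=\frac1p\sum_{k=0}^{p-1}\hat g(\hat K+k,x),\qquad\bar V(x)=\frac1{p^2}\sum_{k,l=0}^{p-1}\hat V(\hat K+k,\hat K+l;x,x).$$

**Theorem 5.1.** *Let Assumptions 2.1 and 2.2 hold, and fix $x\in(0,1)$. If $x$ is irrational or $m$ is odd, then*
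$$\frac{\sqrt n\,(\bar g(x)-g_0(x))}{\bar V(x)^{1/2}}\xrightarrow{d}N(0,1),\qquad\frac{\bar V(x)}{K_*}\xrightarrow{P}\frac{\sigma^2(x)}{f(x)}\|E\varphi_{U_x}\|^2.$$
*Moreover, $\|E\varphi_{U_x}\|<E[\omega(U_x)^{1/2}]$.*

The resulting interval has correct asymptotic coverage. Its limiting scaled length is strictly below the mean of the limiting scaled length of the conventional interval at $\hat K$, which in general undercovers.

## 6 Conclusion

With evenly spaced knots, cross-validation behaves like an independent draw from a discrete Gaussian distribution. The draw randomizes the position of the evaluation point in its cell, and with it the bias and variance. It leaves the studentized sampling error undistorted.

The results concern a scalar regressor and a fixed smooth regression function. They make no claim of uniformity over smoothness classes. Theorem 3.1 rests on a Gaussian extreme-value approximation, so convergence may be slow, and we have not assessed finite-sample accuracy.

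For tensor-product splines with $K$ cells on each of $d$ axes, the same balance of curvature and noise suggests that $\hat K-K_*$ has order $K_*^{1-d/4}$, up to logarithms and rounding. We conjecture that the randomization in (1.3) persists exactly for $d\le3$.

## Appendix A: Proofs

### A.1 Preliminaries and Useful Lemmas

Assumptions 2.1 and 2.2 hold throughout, and we decrease $\delta$ when needed to absorb constants.

We write $X\prec b$, or $X=O_\prec(b)$, if $P(|X|>n^{a}b)=O(n^{-D})$ for all $a,D>0$, uniformly in any indices. This holds if $\|X\|_\ell\le C_\ell b$ for every $\ell$. It is preserved under maxima over polynomially many indices.

We use the following published results.

**(F1)** (Demko, Moss, and Smith 1984.) The inverse of a symmetric banded matrix with spectrum in $[c,C]$ has entries bounded by $C'e^{-c'|j-l|}$. The constants depend only on $c$, $C$, and the bandwidth.

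**(F2)** (Whittle 1960.) For independent centered $\varepsilon_i$ with uniformly bounded moments of each order,
$$\Big\|\sum_ia_i\varepsilon_i+\sum_{i\ne l}a_{il}\varepsilon_i\varepsilon_l\Big\|_\ell\le C_\ell\Big(\sum_ia_i^2+\sum_{i\neq l}a_{il}^2\Big)^{1/2}.$$
We apply this conditionally on the regressors.

**(F3)** (Chernozhukov, Chetverikov, and Kato 2017, Proposition 2.1.) Let $X_1,\dots,X_N$ be independent centered vectors in $\mathbb R^p$, and let $B\ge1$. Suppose that, for all indices,

- $N^{-1}\sum_iEX_{ij}^2\ge c$;
- $N^{-1}\sum_iE|X_{ij}|^{2+k}\le B^k$ for $k=1,2$;
- $E\max_j|X_{ij}/B|^\ell\le2$.

Then $N^{-1/2}\sum_iX_i$ and the centered Gaussian vector with the same covariance assign to each rectangle probabilities that differ by at most
$$C\{B^2\log^7(pN)/N\}^{1/6}+C\{B^2\log^3(pN)/N^{1-2/\ell}\}^{1/3},$$
where $C$ depends only on $c$ and $\ell$.

**(F4)** (Chernozhukov, Chetverikov, and Kato 2015, Theorems 2 and 3.) The maximum of $p$ jointly Gaussian standard normal variables falls in any given interval of length $a$ with probability at most $Ca\sqrt{\log 2p}$. If the covariances of two such vectors differ entrywise by at most $\Delta$, the distribution functions of their maxima differ by at most $C\Delta^{1/3}\{1\vee\log(p/\Delta)\}^{2/3}$.

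**(F5)** (Leadbetter, Lindgren, and Rootzén 1983, Theorem 4.2.1.) For jointly Gaussian standard normal variables $Z_j$ with correlations $|r_{jl}|\le\bar r<1$,
$$\Big|P(Z_j\le v_j\ \forall j)-\prod_j\Phi(v_j)\Big|\le C_{\bar r}\sum_{j<l}|r_{jl}|\exp\Big\{-\frac{v_j^2+v_l^2}{2(1+|r_{jl}|)}\Big\}.$$

Let $Q_K=E\hat Q_K$. This matrix is banded. Its spectrum lies in $[c,C]$, because the $m$ B-splines active on a cell are linearly independent there. Define $H_K(x,z)=P(K,x)'Q_K^{-1}P(K,z)$ for all real $x,z$. By (F1),
$$|H_K(x,z)|\le CKe^{-cK|x-z|},\qquad|\kappa(a,b)|+|\nabla\kappa(a,b)|\le Ce^{-c|a-b|},\tag{A.1}$$
where $\kappa$ is Lipschitz and its gradient exists almost everywhere. Put
$$r_K=g_0-g(K,\cdot),\qquad V(K,L;x,z)=\int H_K(x,\cdot)H_L(z,\cdot)\sigma^2dF,$$
and $V(K,x)=V(K,K;x,x)$.

We also need an averaging identity. Let $w$ and $\Psi$ be Lipschitz, with $\Psi$ of period one in each argument. Freezing $w(x)$ and $kx$ on each of the $K$ cells gives
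$$\int_0^1w(x)\Psi(Kx,(K+k)x)\,dx=\int_0^1w(x)\int_0^1\Psi(a,a+kx)\,da\,dx+O\Big(\frac{1+|k|}K\Big).\tag{A.2}$$

The first lemma gives the classical bias and variance formulas with the remainders that we need.

**Lemma 1.** *Let $\Delta_K(x)=K^{-1}+e^{-cK\min(x,1-x)}$. Uniformly in $K\ge1$ and $x,z\in[0,1]$,*
$$H_K(x,z)=K\kappa(Kx,Kz)/f(x)+O\big(K\Delta_K(x)e^{-cK|x-z|}\big),\tag{A.3}$$
$$r_K(x)=K^{-m}\{b_mg_0^{(m)}(x)\beta(Kx)+O(\Delta_K(x))\},\tag{A.4}$$
$$V(K,x)=K\{\sigma^2(x)\omega(Kx)/f(x)+O(\Delta_K(x))\},\qquad V(K,x)\asymp K.\tag{A.5}$$
*Moreover, $R_n(K):=n\int r_K^2dF+\int H_K(x,x)\sigma^2(x)dF(x)$ satisfies*
$$R_n(K)=nb_m^2GK^{-2m}+SK+O(1+nK^{-2m-1}).\tag{A.6}$$
*For splines of order $m'>m$, we have $V(K,x)\asymp K$ and $\sup_x|r_K(x)|\le CK^{-m-1}$.*

*Proof.* The restriction of $\kappa(Kx,K\cdot)$ to $[0,1]$ belongs to $\mathcal S_K$, so $H_K$ reproduces it. The function $H_K(\cdot,z)$ is a finite combination of B-splines on $\mathbb R$, so the rescaled $\kappa$ reproduces it. Subtracting these two identities,
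$$H_K(x,z)-\frac{K\kappa(Kx,Kz)}{f(x)}=\int_{\mathbb R}K\kappa(Kx,Kt)H_K(t,z)\Big[1-\frac{f(t)1_{[0,1]}(t)}{f(x)}\Big]dt.$$
The bracket is $O(|t-x|)$ on $[0,1]$ and equals one outside. Thus (A.1) gives (A.3).

Fix $x$. Let $T$ be the Taylor polynomial of $g_0$ at $x$ of degree $m$, and put $e(t)=K^{-m}b_mg_0^{(m)}(x)\beta(Kt)$. On each cell, $T$ and $e$ have the same coefficient of $t^m$. Since $\beta\in C^{m-2}$, it follows that $T-e\in\mathcal S_K$. Hence
$$r_K(x)=e(x)-\int H_K(x,\cdot)\,e\,dF-\int H_K(x,\cdot)(g_0-T)\,dF.$$

The last integral is $O(K^{-m-1})$ by (A.1). By (A.3), the first is
$$\int_{\mathbb R}K\kappa(Kx,Kt)e(t)\,dt+O(K^{-m}\Delta_K(x)).$$
The integer translates of $N_m$ sum to one, so $\int\beta(t)N_m(t-j)dt=\int_0^1\beta=0$ for every $j$. The displayed integral therefore vanishes, which proves (A.4). For order $m'>m$, the polynomial $T$ is itself a spline, and the same argument applies with $e=0$.

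Substituting (A.3) and (A.4) in the definitions gives the expansions in (A.5) and (A.6). Here we use $\int_0^1\Delta_K=O(1/K)$ and (A.2) with $k=0$. Finally, for any order, $V(K,x)\asymp H_K(x,x)\asymp P(K,x)'P(K,x)\asymp K$. ∎

**Lemma 2.** *Let $\eta_K=(K/n)^{1/2}+K^{-m}$. Uniformly in $K\le n^{1-\delta}$ and $K\le L\le2K$, and for any fixed order $m'\ge m$,*
$$\sup_x\Big|\hat g(K,x)-g(K,x)-\frac1n\sum_iH_K(x,x_i)\varepsilon_i\Big|\prec(K/n)^{1/2}\eta_K,\tag{A.7}$$
$$\sup_{x,z}|\hat V(K,L;x,z)-V(K,L;x,z)|\prec K\eta_K.\tag{A.8}$$
*For order $m$,*
$$nCV(K)=\sum_i\varepsilon_i^2+R_n(K)-X_K+O_\prec(K\eta_K+\sqrt nK^{-2m}),\tag{A.9}$$
*where*
$$X_K=\frac1n\sum_{i\ne l}H_K(x_i,x_l)\varepsilon_i\varepsilon_l-2\sum_ir_K(x_i)\varepsilon_i\prec(K+nK^{-2m})^{1/2}.\tag{A.10}$$

*Proof.* Write $r_i=r_K(x_i)$, $A_\varepsilon=n^{-1}\sum_iP_{Ki}\varepsilon_i$, and $A_r=n^{-1}\sum_iP_{Ki}r_i$. Both vectors have mean zero. Rosenthal's inequality gives the following bounds.

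- The entries of $A_\varepsilon$ are $O_\prec(n^{-1/2})$, and those of $A_r$ are $O_\prec(n^{-1/2}K^{-m})$.
- The entries of $\hat Q_K$ and of $n^{-1}\sum_iP_{Ki}P_{Li}'\varepsilon_i^2$ differ from their means by $O_\prec((K/n)^{1/2})$.
- Each cell contains $O_\prec(n/K)$ observations.

The two matrices have boundedly many nonzero entries in each row and column. Therefore (F1) applies to $\hat Q_K$ outside an event of probability $O(n^{-D})$ for every $D$. The identity $\hat Q_K^{-1}-Q_K^{-1}=\hat Q_K^{-1}(Q_K-\hat Q_K)Q_K^{-1}$ then gives
$$(\hat Q_K^{-1}-Q_K^{-1})_{jl}\prec(K/n)^{1/2}e^{-c|j-l|}.$$

Since $\hat g(K,x)-g(K,x)=P(K,x)'\hat Q_K^{-1}(A_\varepsilon+A_r)$, we obtain (A.7) and $\max_i|\hat\varepsilon_{Ki}-\varepsilon_i|\prec\eta_K$. Also $\max_i|\varepsilon_i|\prec1$. To get (A.8), replace successively the residuals by the errors, $\hat Q$ by $Q$, and the remaining sample matrix by its mean. Each replacement costs $O_\prec(K\eta_K)$.

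The leverages $h_i=\hat H_K(x_i,x_i)/n$ are $O_\prec(K/n)$. Hence
$$nCV(K)=\sum_i\hat\varepsilon_{Ki}^2+2\sum_ih_i\hat\varepsilon_{Ki}^2+O_\prec(K^2/n).$$
The bounds above give
$$\sum_i\hat\varepsilon_{Ki}^2=\sum_i(\varepsilon_i+r_i)^2-nA_\varepsilon'Q_K^{-1}A_\varepsilon+O_\prec(K\eta_K),$$
$$\sum_ih_i\hat\varepsilon_{Ki}^2=\frac1n\sum_iH_K(x_i,x_i)\varepsilon_i^2+O_\prec(K\eta_K).$$

The average in the last display is the diagonal part of $nA_\varepsilon'Q_K^{-1}A_\varepsilon=n^{-1}\sum_{i,l}H_K(x_i,x_l)\varepsilon_i\varepsilon_l$. It differs from its mean by $O_\prec(Kn^{-1/2})$. Similarly, $\sum_ir_i^2$ differs from its mean by $O_\prec(\sqrt nK^{-2m})$. This proves (A.9). The bound in (A.10) follows from (F2), (A.1), and the cell counts. ∎

We next express the criterion as a sum of independent contributions from short intervals. Put
$$\mathcal W=\{K\in\mathbb Z:|K-K_*|\le K_*^{4/5}\},\qquad J=\lfloor K_*^{1/2}\rfloor,\qquad d_K=\frac{(2m+1)S(K-K_*)^2}{2\tau K_*^{3/2}}.$$
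For an offset $\zeta\in[0,1)$, cut $[0,1]$ at the points $(j+\zeta)/J$, $0\le j<J$, into intervals $I_0,\dots,I_J$.

Extend the sample to an infinite i.i.d. sequence, and let $\nu$ be an independent Poisson variable with mean $n$. Let the *block* $D_j$ be the unordered collection of observations with $i\le\nu$ and $x_i\in I_j$. The blocks are independent. Lemmas 3 and 4 hold uniformly in $\zeta$.

**Lemma 3.** *We have $P(\hat K\in\mathcal W)\to1$. There are centered functions $Y_{K,j}$ of $D_j$, with $\|Y_{K,j}\|_\ell\le C_\ell J^{-1/2}$ for every $\ell$, such that $\xi_K=\sum_jY_{K,j}$ satisfies, uniformly in $K,L\in\mathcal W$,*
$$nCV(K)=C_n-\tau K_*^{1/2}\{\xi_K-d_K+O_\prec(n^{-c})\},\tag{A.11}$$
$$\operatorname{Cov}(\xi_K,\xi_L)=\rho(L-K)+O(n^{-c}).\tag{A.12}$$
*The random variable $C_n$ does not depend on $K$. The sequence $\rho$ does not depend on $n$, and*
$$\rho(0)=1,\qquad\sup_{k\ne0}|\rho(k)|<1,\qquad|\rho(k)|\le C/|k|.$$

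*Proof.* **Step 1: Localization.** Since $g_0\notin\mathcal S_K$ for every $K$, (A.6) implies that $R_n(K)\asymp K+nK^{-2m}\ge cK_*$. The last two terms of (A.9) are thus $O_\prec(n^{-c}R_n(K))$ on $\mathcal K_n$. It follows that $cK_*\le\hat K\le CK_*$ with probability tending to one.

On this range the remainders in (A.6) and (A.9) are $O_\prec(1)$, because $K_*\le Cn^{1/5}$. Also $X_K\prec K_*^{1/2}$. The function $R(K)=nb_m^2GK^{-2m}+SK$ satisfies $R(K)-R(K_*)\ge c(K-K_*)^2/K_*$ there, which is at least $cK_*^{3/5}$ outside $\mathcal W$. Thus $P(\hat K\in\mathcal W)\to1$.

Since $R''(K_*)=(2m+1)S/K_*$, Taylor's formula gives, on $\mathcal W$,
$$R(K)-R(K_*)=\tau K_*^{1/2}d_K+O(K_*^{2/5}).$$

**Step 2: Blocks.** Define $X_{K,j}$ by the formula in (A.10), with both sums restricted to $D_j$. We compare $\tilde X_K=\sum_jX_{K,j}$ with $X_K$ using (F2).

Since $|\nu-n|\prec\sqrt n$, the terms involving an index between $n$ and $\nu$ have squared coefficients summing to $O_\prec(K_*/\sqrt n)$. Next consider pairs of observations in different blocks. Two spline cells that are $l$ positions apart contribute $O_\prec(e^{-cl})$ to the sum of squared coefficients. At most $CJ(l+1)$ such pairs of cells have a cut point in their convex hull. Therefore
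$$X_K-\tilde X_K\prec J^{1/2}\le K_*^{1/4}.$$

Each $I_j$ meets at most $CK_*/J$ cells, and each cell count has $\ell$-norm at most $C_\ell n/K_*$. By (F2) and Minkowski's inequality, $\|X_{K,j}\|_\ell\le C_\ell(K_*/J)^{1/2}$. Set
$$Y_{K,j}=\frac1{\tau K_*^{1/2}}\Big(X_{K,j}-\frac1{|\mathcal W|}\sum_{L\in\mathcal W}X_{L,j}\Big).$$
This gives the moment bound and (A.11).

**Step 3: Covariances.** The linear and quadratic parts of $\tilde X_K$ are uncorrelated. The Poisson moment formulas give
$$\operatorname{Cov}(\tilde X_K,\tilde X_L)=2\iint H_K(x,z)H_L(x,z)\sigma^2(x)\sigma^2(z)\,dF(x)dF(z)+4n\int r_Kr_L\sigma^2dF+O(J),$$
where $O(J)$ accounts for pairs in different blocks. By (A.3), (A.1), and the substitution $z=x+t/K$, the double integral equals
$$K_*\Big\{\int_0^1\sigma^4(x)\langle\varphi_{Kx},\varphi_{Lx}\rangle dx+O(K_*^{-1/5})\Big\}.$$

Apply (A.2) to this expression and, after using (A.4), to the linear term. Since $4nb_m^2K_*^{-2m-1}=2S/(mG)$, we obtain
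$$K_*^{-1}\operatorname{Cov}(\tilde X_K,\tilde X_L)=2\gamma_m\int_0^1\sigma^4dx+\tau^2\rho(L-K)+O(K_*^{-1/5}),\tag{A.13}$$
where
$$\tau^2\rho(k)=2\int_0^1\sigma^4(x)\{\Gamma_1(kx)-\gamma_m\}dx+\frac{2S}{mG}\int g_0^{(m)}(x)^2\sigma^2(x)\Gamma_2(kx)\,dF(x),$$
$$\Gamma_1(\theta)=\int_0^1\langle\varphi_a,\varphi_{a+\theta}\rangle da,\qquad\Gamma_2(\theta)=\int_0^1\beta(a)\beta(a+\theta)da.$$

By Parseval's identity, $\Gamma_1$ has nonnegative Fourier coefficients. They sum to $\Gamma_1(0)=1$, and the constant term is $\gamma_m$. Hence $|\Gamma_1-\gamma_m|\le1-\gamma_m$. The Fourier series of $B_m$ gives
$$\Gamma_2(\theta)=\frac{\sum_{j\ge1}j^{-2m}\cos2\pi j\theta}{\sum_{j\ge1}j^{-2m}},$$
so $|\Gamma_2|<1$ off the integers. Thus $\rho(0)=1$ and $|\rho(k)|<1$ for $k\ne0$.

Both $\Gamma_1-\gamma_m$ and $\Gamma_2$ are periodic with mean zero. Integration by parts therefore gives $|\rho(k)|\le C/|k|$, and hence $\sup_{k\ne0}|\rho(k)|<1$.

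Finally, subtracting the average over $\mathcal W$ removes the constant in (A.13) and adds an error $O(\log n/|\mathcal W|)$. This proves (A.12). ∎

**Lemma 4.** *Let $K^\dagger$ be the smallest maximizer of $\xi_K-d_K$ over $\mathcal W$. The total variation distance between its law and $\pi_n$ tends to zero. With probability tending to one, the largest value of $\xi_K-d_K$ exceeds all the others by at least $1/\log n$.*

*Proof.* Define $u=u_n>0$ by requiring that
$$\pi(K)=(1-\Phi(u))e^{-ud_K}$$
sum to one over $\mathcal W$. The sum is decreasing in $u$, and it equals $K_*^{3/4-a^2/2+o(1)}$ at $u=a\sqrt{\log K_*}$. Thus $u^2\sim\frac32\log K_*$. It follows that
$$\sum_K|\pi(K)-\pi_n(K)|\to0,\qquad1-\Phi(u)\asymp s_n^{-1},\qquad\sum_Ke^{-ud_K/6}\le Cs_n.$$

Put $\Lambda_K=u(\xi_K-d_K-u)$. We claim that, uniformly over arrays $(t_K)$ bounded by a fixed constant,
$$P(\Lambda_K\le t_K\ \forall K\in\mathcal W)=\exp\Big\{-\sum_K\pi(K)e^{-t_K}\Big\}+o(1).\tag{A.14}$$

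Apply (F3) to the $J+1$ vectors $(J+1)^{1/2}(Y_{K,j})_K$, with $\ell=4$ and $B$ a sufficiently small power of $n$. This choice of $B$ is allowed because the coordinates have bounded moments of every order. We may therefore take $\xi$ to be Gaussian in proving (A.14).

The standardized thresholds are $v_K=(u+d_K+t_K/u)(1+O(n^{-c}))$. They satisfy $v_K\ge u-C/u+d_K/2$, so
$$e^{-v_K^2/2}\le Cus_n^{-1}e^{-ud_K/3}.\tag{A.15}$$
By Mills' ratio, $1-\Phi(v_K)=\pi(K)e^{-t_K}(1+o(1))$ uniformly over $d_K\le u^{-1/2}$. By (A.15), the remaining $K$ contribute $o(1)$ to $\sum_K(1-\Phi(v_K))$. They also have $\pi$-mass $o(1)$. Hence $\prod_K\Phi(v_K)$ equals the right side of (A.14).

It remains to bound the sum in (F5). By (A.12), the correlations are at most some $\bar r<1$ in absolute value. Fix $0<a<(1-\bar r)/(1+\bar r)$. By (A.15), pairs with $|K-L|\le s_n^a$ contribute at most
$$Cu^2s_n^{1+a-2/(1+\bar r)}=o(1).$$
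All other correlations are $O(n^{-c})$, so the other pairs contribute $O(u^2n^{-c})$. This proves (A.14).

Now take any sets $A_n\subset\mathcal W$ with $\pi(A_n)\to\lambda\in[0,1]$. By (A.14),
$$\Big(\max_{A_n}\Lambda_K,\ \max_{\mathcal W\setminus A_n}\Lambda_K\Big)\xrightarrow{d}\big(E_1+\log\lambda,\ E_2+\log(1-\lambda)\big),$$
where $E_1,E_2$ are independent standard Gumbel variables and $\log0=-\infty$. The two limits are almost surely distinct, and the first is larger with probability $\lambda$. A subsequence argument gives $\sup_A|P(K^\dagger\in A)-\pi(A)|\to0$. It also gives
$$\sup_AP\Big(\Big|\max_A\Lambda_K-\max_{\mathcal W\setminus A}\Lambda_K\Big|\le u/\log n\Big)\to0.$$

A uniformly random subset $A$, independent of the data, separates the two best indices with probability $1/2$. The probability that their values of $\xi_K-d_K$ are within $1/\log n$ is therefore at most twice the last supremum. ∎

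The last lemma separates the selection from the sampling error. For each $K\in\mathcal W$, let $\mathcal A_K$ be a nonempty deterministic set of at most $n^C$ functions. Suppose that every $w\in\mathcal A_K$ has a center $x_w\in[0,1]$ and a scale $L\in[K,n^{1-\delta}]$ such that
$$\int w^2\sigma^2dF=1,\qquad|w(z)|\le CL^{1/2}e^{-cL|z-x_w|}.\tag{A.16}$$
Put
$$M_K=\max_{w\in\mathcal A_K}n^{-1/2}\sum_{i\le n}w(x_i)\varepsilon_i.$$
Let $\Phi_K$ be the distribution function of the maximum of a centered Gaussian vector with the same covariance as these sums.

**Lemma 5.** *Uniformly over deterministic thresholds $t_K\in[-\infty,\infty]$,*
$$P(\hat K\in\mathcal W,\ M_{\hat K}\le t_{\hat K})=\sum_{K\in\mathcal W}\pi_n(K)\Phi_K(t_K)+o(1).$$

*Proof.* **Step 1: A stable selector.** Fix $\zeta$. Let $Y'_{K,j}$ be $Y_{K,j}$ clipped to $[-J^{-1/3},J^{-1/3}]$. With probability tending to one, no clipping occurs. Given the blocks, draw $K^\circ\in\mathcal W$ with probabilities proportional to
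$$\exp\Big\{(\log n)^3\Big(\sum_jY'_{K,j}-d_K\Big)\Big\}.$$

If there is no clipping and the gap in Lemma 4 is present, then $K^\circ\ne K^\dagger$ has conditional probability at most $ne^{-(\log n)^2}$. The same gap and (A.11) give $P(\hat K=K^\dagger)\to1$. Thus $P(K^\circ=\hat K)\to1$, and the law of $K^\circ$ approaches $\pi_n$ in total variation. Both statements are uniform in $\zeta$.

Changing one block changes each selection probability by a factor of at most $e^{\epsilon}$, where $\epsilon=4(\log n)^3J^{-1/3}\to0$. Let $\mathcal E_j$ be an event determined by $D_j$, with probability $p_j>0$. By Bayes' rule, its probability given $K^\circ=K$ and all the other blocks lies between
$$\frac1{1+e^{\epsilon}(1/p_j-1)}\quad\text{and}\quad\frac1{1+e^{-\epsilon}(1/p_j-1)}.$$
By Bernoulli's inequality, it therefore lies between $p_j^{\exp(\epsilon)}$ and $p_j^{\exp(-\epsilon)}$.

For $\mathcal E=\bigcap_j\mathcal E_j$, successive conditioning yields
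$$P(\mathcal E)^{\exp(\epsilon)}\le P(\mathcal E\mid K^\circ=K)\le P(\mathcal E)^{\exp(-\epsilon)}.$$
For $p\in[0,1]$, the derivative of $t\mapsto p^{\exp(t)}$ is at most one in absolute value. Hence
$$|P(\mathcal E\mid K^\circ=K)-P(\mathcal E)|\le\epsilon.\tag{A.17}$$
This is trivial if some $p_j=0$. Note that the bound does not accumulate over the blocks.

**Step 2: Localizing the maximum.** Call $w$ *interior* if $x_w$ is farther than $K_*^{-3/4}$ from every cut point. For such $w$, replace the sum over $i\le n$ by the sum over the block whose interval contains $x_w$.

This changes the normalized sum by $O_\prec(n^{-c})$. Indeed, $w$ is smaller than every power of $1/n$ outside that interval. The indices between $n$ and $\nu$ put $O_\prec(1+\sqrt n/L)$ points in each cell of length $1/L$, so by (F2) they contribute $O_\prec((L/n)^{1/2}+n^{-1/4})$.

Let $M_K'$ be the maximum of the modified sums over interior $w$, with $\max\emptyset=-\infty$. Now draw $\zeta$ uniformly and independently of the data. The center of the first maximizer in $M_K$ is independent of $\zeta$, both for fixed $K$ and for $K=\hat K$. That maximizer fails to be interior with probability at most $2JK_*^{-3/4}\to0$. Therefore
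$$|M_K-M_K'|\le n^{-c}\quad\text{with probability }1-o(1),\tag{A.18}$$
both uniformly over fixed $K\in\mathcal W$ and for $K=\hat K$.

**Step 3: Conclusion.** Given $\zeta$, the event $\{M_K'\le t\}$ is an intersection of events determined by single blocks. Apply (A.17), replace the conditional law of $K^\circ$ by $\pi_n$, and integrate over $\zeta$. Uniformly in the thresholds,
$$P(M'_{K^\circ}\le t_{K^\circ})=\sum_{K\in\mathcal W}\pi_n(K)P(M_K'\le t_K)+o(1).$$

By (F3), with $B=Cn^{(1-\delta)/2}$ and $\ell$ large, $\sup_{K,t}|P(M_K\le t)-\Phi_K(t)|\to0$. By (F4), moving $t$ by $2n^{-c}$ changes $\Phi_K(t)$ by $o(1)$, uniformly in $K$ and $t$. Use the last display at the thresholds $t_K\pm n^{-c}$, together with (A.18) and $P(K^\circ=\hat K)\to1$. This bounds the probability in the lemma from both sides and completes the proof. ∎

### A.2 Proofs of the Main Results

#### A.2.1 Proof of Theorem 3.1

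Lemma 3 and the gap in Lemma 4 give $P(\hat K=K^\dagger)\to1$. The first assertion of Lemma 4 completes the proof. ∎

#### A.2.2 Proof of Theorems 3.2 and 3.3

For $K\in\mathcal W$, let $L=K+k$ in Theorem 3.2 and $L=\lceil\lambda_nK\rceil$ in Theorem 3.3. The function $w_{L,x}=H_L(x,\cdot)/V(L,x)^{1/2}$ satisfies (A.16). By Lemma 2, uniformly in $K\in\mathcal W$ and $x$,
$$\hat T^\circ(L,x)=n^{-1/2}\sum_iw_{L,x}(x_i)\varepsilon_i+O_\prec(n^{-c}),\qquad\frac{\hat V(L,x)}{V(L,x)}=1+O_\prec(n^{-c}).\tag{A.19}$$

Apply Lemma 5 with $\mathcal A_K=\{w_{L,x}\}$, taking $t_K=t$ on a set $A$ and $t_K=-\infty$ elsewhere. Write $\hat L$ for the value of $L$ at $\hat K$. We obtain
$$\sup_{A,t}\big|P(\hat K\in A,\ \hat T^\circ(\hat L,x)\le t)-\pi_n(A)\Phi(t)\big|\to0.\tag{A.20}$$

Also $\hat T(L,x)=\hat T^\circ(L,x)-\sqrt n\,r_L(x)/\hat V(L,x)^{1/2}$. For a refit, Lemma 1 gives
$$\sup_x\frac{\sqrt n\,|r_L(x)|}{V(L,x)^{1/2}}\le\begin{cases}C\lambda_n^{-m-1/2},&m'=m,\\ C/K_*,&m'>m.\end{cases}\tag{A.21}$$
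This proves Theorem 3.3.

For Theorem 3.2, Lemma 1 and the definition of $K_*$ give, uniformly on $\mathcal W$,
$$\frac{\sqrt n\,r_L(x)}{V(L,x)^{1/2}}=\mu(x)\frac{\beta(Lx)}{\omega(Lx)^{1/2}}+o(1),\qquad\frac{V(L,x)}{K_*}=\frac{\sigma^2(x)}{f(x)}\omega(Lx)+o(1).$$

It remains to find the limit of $\hat Lx$ modulo one. Since $s_n\to\infty$, we have $\sum_K|\pi_n(K+1)-\pi_n(K)|\to0$. Summation by parts and Theorem 3.1 then show that $E\exp(2\pi\mathrm ij\hat Lx)\to0$ for every integer $j$ with $jx\notin\mathbb Z$. If $jx\in\mathbb Z$, this expectation equals one.

These limits are the Fourier coefficients of the law of $U_x$. Hence $\hat Lx$ converges in distribution to $U_x$ on the circle. By (A.20), it is asymptotically independent of $\hat T^\circ(\hat L,x)$. The functions $\beta$ and $\omega>0$ are continuous on the circle, so (3.1) and (3.2) follow. ∎

#### A.2.3 Proof of Theorem 4.1

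Let $L=\lceil\lambda_nK\rceil$, and let $\mathcal A_K$ consist of the functions $\pm w_{L,x}$ with $x\in\{0,n^{-2},2n^{-2},\dots,1\}$.

By the entrywise bounds in the proof of Lemma 2, the numerators of $\hat T^\circ(L,\cdot)$ and of the process in (4.1) have coefficients $O_\prec(1)$ in the basis $P(L,\cdot)$. Also $\hat V(L,\cdot)$ is of order $L$ and has Lipschitz constant $O_\prec(L^2)$. Both processes therefore have Lipschitz constant $O_\prec(L)$. Restricting them to the grid changes their suprema by $O_\prec(1/n)$. By (A.19),
$$\sup_x|\hat T^\circ(L,x)|=M_K+O_\prec(n^{-c}).$$

Given the data, the multiplier process is Gaussian with unit variances. By (A.8), its covariances on the grid differ from those defining $\Phi_K$ by $O_\prec(n^{-c})$. Apply (F4), and use Markov's inequality for the conditional probability of a large discretization error. The conditional distribution function of (4.1) at $L$ is then within $o_p(1)$ of $\Phi_K$, uniformly in its argument and in $K\in\mathcal W$.

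Fix a small $a>0$. With probability tending to one, for all $K\in\mathcal W$,
$$\Phi_K^{-1}(1-\alpha-a)\le\hat c_{1-\alpha}(L)\le\Phi_K^{-1}(1-\alpha+a).$$
Apply Lemma 5 at these deterministic thresholds, absorb the $O_\prec(n^{-c})$ error by (F4), and let $a\downarrow0$. This proves the first assertion.

Under the additional condition, (A.21) is $o((\log n)^{-1/2})$. By (F4), this error is absorbed in the same way, which proves the second assertion. ∎

#### A.2.4 Proof of Theorem 5.1

For every continuous function $\psi$ on the circle,
$$\frac1p\sum_{k<p}\psi((K+k)x)\to E\psi(U_x)$$
uniformly in $K$. This is immediate for trigonometric polynomials and extends by uniform approximation. The same holds for $L^2(\mathbb R)$-valued $\psi$.

For $K\in\mathcal W$, put $\bar H_K=p^{-1}\sum_{k<p}H_{K+k}(x,\cdot)$. By (A.1), (A.3), and $p=o(K_*)$,
$$\frac{f(x)}K\bar H_K(x+t/K)=\frac1p\sum_{k<p}\varphi_{(K+k)x}(t)+o(1)e^{-c|t|}$$
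whenever $x+t/K\in[0,1]$. Taking $\psi(a)=\varphi_a$ gives, uniformly on $\mathcal W$,
$$K_*^{-1}\int\bar H_K^2\sigma^2dF\to\frac{\sigma^2(x)}{f(x)}\|E\varphi_{U_x}\|^2.$$
The limit is positive because $E\varphi_{U_x}$ integrates to one. By (A.8), $\bar V(x)/K_*$ has the same limit in probability.

Taking $\psi=\beta$ and using (A.4) and Remark 3.1 gives $p^{-1}\sum_{k<p}r_{K+k}(x)=o(K_*^{-m})$. This is negligible compared with $(K_*/n)^{1/2}$. The normalized $\bar H_K$ satisfies (A.16), so (A.7) and Lemma 5 give asymptotic normality.

Finally, $\|E\varphi_{U_x}\|\le E\|\varphi_{U_x}\|=E[\omega(U_x)^{1/2}]$. The inequality is strict because $U_x$ is nondegenerate and, by Remark 2.1, distinct $\varphi_a$ are not proportional. ∎
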